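# A derivative free method for exact stationary points and generic local minimizers of max-type programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

A randomized derivative free method for minimizing a nonsmooth, nonconvex function over a box in $R^n$ is described. The function is assumed to be computed by an unknown max-type program of size $s$. Such a program performs arithmetic, exponentials and logarithms with arbitrary real constants, followed by maxima, sums and non-negative multiples. Nonlinear $\ell_1$ and $\ell_\infty$ fits built from these operations are examples. Given exact function values and any bound on the Lipschitz constant, the method almost surely halts at an exact stationary point after $O(ns^5)$ evaluations. This count does not depend on the constants, the Lipschitz bound, or any condition number. After almost every linear perturbation, however small, the point found is a strict local minimizer of the perturbed function. In contrast, finding a local minimizer without the perturbation, or a global minimizer with it, can take exponentially many evaluations. Only evaluations are counted: the work between them is unrestricted.

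**Contents**

1. Introduction
2. Connections with global optimization
3. Pieces and hypotheses
4. The algorithm
   - 4.1 Choosing the trial point
   - 4.2 Progress in one iteration
5. Convergence
6. Discussion and conclusion

References

## 1 Introduction

We consider the problem

$$\min f(x)\quad\text{over } x\in X, \tag{1}$$

where $X\subset R^n$ is a compact box with non-empty interior, and only the values of $f$ are available. A point $z\in X$ is *stationary* if the one-sided directional derivative satisfies $f'(z;y-z)\ge0$ for all $y\in X$.

Price, Reale and Robertson [20] showed that finding a descent direction for a nonsmooth function contains a global optimization problem in $n-1$ dimensions. They used random perturbations to obtain almost sure convergence to a local minimizer, without a rate. They also examined the maximum of two linear functions. There a random direction gives descent with a probability proportional to the angle of the wedge of descent directions. A random perturbation followed by an exact steepest descent step succeeds at least half the time, *however narrow the wedge is*. This article asks how far that independence from conditioning extends, and when local optimization is really easier than global optimization.

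The available guarantees are of a different kind. Mesh adaptive direct search [2] gives Clarke stationarity in the limit, and a covering step [1] gives local minimality in the limit. For a known convex function of smooth residuals, the evaluation bounds in [3, 10] are polynomial in the reciprocal of the tolerance. So are the bounds for Goldstein stationarity of Lipschitz functions [24], and stronger guarantees for that class can cost exponentially many oracle calls [17, 18]. Nearly linear [5] and superlinear [11] local rates are known for methods using derivatives, under growth conditions. Exact solutions can be found with an oracle for linear programs, at a cost depending on the bit length of the data [12] or on a condition number [4].

The structure assumed here is that $f$ is computed by a short program, which the method never sees. A *max-type program of size* $s\ge n$ starts from $x_1,\dots,x_n$, the number $1$, and real constants $\theta\in R^s$. It has at most $s$ instructions, in two stages.

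- In the *smooth stage*, each instruction applies $+$, $-$, $\times$, a reciprocal, $\exp$ or $\log$ to earlier quantities. Sines and cosines are also allowed, on quantities whose formulas do not involve $\theta$.
- In the *nonsmooth stage*, each instruction forms $\max\{u,v\}$, $u+v$ or $au$. Here $u$ and $v$ are any earlier quantities, and $a$ is an input, a constant or a result of the smooth stage.

The last quantity is the output. The constants $\theta$ are *admissible* if, everywhere on $X$, all reciprocals and logarithms are defined and each multiplier $a$ is non-negative. Saying that a program computes $f$ includes admissibility.

For example, $\sum_{i=1}^m|y_i-x_1e^{-t_ix_2}|$ has size $O(m)$, with all of the data $t_i,y_i$ unknown. The class includes $\ell_1$ and $\ell_\infty$ fits and exact penalty functions whose residuals come from a smooth stage. It also includes nested sums and maxima of such residuals, and seven of the nine Moré–Garbow–Hillstrom problems tested in [20]. These functions can have exponentially many smooth pieces, meeting at arbitrarily small angles.

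Our main result, Theorem 8, is that an exact stationary point of any such function is found with $O(ns^5)$ evaluations, with probability 1. For almost every $c\in R^n$, the same method finds an exact strict local minimizer of the *tilted* function $f(x)+c^Tx$, at a cost independent of $c$. The method needs exact values and a bound $L$ on the Lipschitz constant, but $L$ does not enter the count. Computation between evaluations is free, as is usual in oracle complexity. We know of no earlier polynomial bound for exact solutions on a nonconvex class of this kind.

Several ingredients are borrowed. Minimizing a maximum of known pieces goes back to Kelley [14]. Discarding a fixed fraction of a list of hypotheses is the halving method of learning theory [19]. Komargodski, Naor and Yogev [16] used it to show that discrete total search problems with short descriptions need few queries. Their argument requires finitely many instances, which real constants rule out. Sontag [23] showed that a few generic experiments identify an analytic model, but a nonsmooth function can hide its pieces (Section 2). The use of Khovanskii's bounds to count the behaviours of a program follows Karpinski and Macintyre [13]. That generic tilts remove degeneracy is known from [8]. The two main new steps are a finite list of hypotheses covering all real constants (Lemma 3), and a certificate of local minimality with only $n+1$ pieces (Lemma 5).

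Section 2 shows what cannot be done. Section 3 constructs the hypotheses, Section 4 describes the method, and Section 5 proves the main result.

## 2 Connections with global optimization

The first two examples adapt the cone construction of [20, Section 2]. The first shows that local minimization of max-type programs can be as hard as searching for one orthant among all the others.

**Proposition 1** *For each $n\ge2$ there are $2^{n-1}$ functions on a box in $R^n$, computed by max-type programs of size $O(n)$, with the following property. For any randomized method making $N$ evaluations, there is one of these functions on which it returns a local minimizer with probability at most $(N+1)2^{1-n}$. The same bound holds for returning a global minimizer after any fixed, sufficiently small tilt.*

**Proof:** Write $x=(t,u)\in[0,1]\times[-1,1]^{n-1}$. For $\sigma\in\{-1,1\}^{n-1}$ let

$$h_\sigma(u)=\max_i\Big\{-\sigma_iu_i+\sum_{j\ne i}|u_j|\Big\}=\|u\|_1-2\min_i\max\{\sigma_iu_i,0\},$$

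$$f_\sigma(t,u)=\max\big\{t\,h_\sigma(u)-\|u\|^2+t^2,\ u_1^2-t^2,\ \dots,\ u_{n-1}^2-t^2\big\}.$$

Forming partial sums of the $|u_j|$ from both ends gives a program of size $O(n)$. Define $f_0$ in the same way, with $\|u\|_1$ in place of $h_\sigma(u)$. Then $f_\sigma=f_0$ outside the set $O_\sigma=\{x:\sigma_iu_i>0\text{ for all }i\}$, and these sets are disjoint.

The function $f_0$ is positive except at the origin. This is clear if some $|u_i|>t$. Otherwise $t\|u\|_1\ge\|u\|^2$, and so $f_0\ge t^2$. On the other hand, $f_\sigma(1,a\sigma)<0$ for $a$ slightly less than $1$.

Now $f_\sigma$ is positively homogeneous of degree two. Hence neither the origin nor any point with a positive value is a local minimizer, and all local minimizers lie in $O_\sigma$. The minimum of $f_\sigma$ is negative and independent of $\sigma$, so the global minimizers stay in $O_\sigma$ under all sufficiently small tilts.

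Fix the random choices of the method, and run it on $f_0$ with the same tilt, if any. Its evaluation points and its output meet at most $N+1$ of the sets $O_\sigma$. For every other $\sigma$ the run on $f_\sigma$ is identical, and fails. Averaging over $\sigma$ and the random choices gives the result. ♠

The restriction to maxima matters even for stationary points.

**Proposition 2** *If one $\min$ instruction is allowed, then no fixed number of evaluations finds a stationary point with probability $1/2$ for all programs. This holds even for $n=2$, with bounded program size and bounded Lipschitz constant.*

**Proof:** On $[0,1]\times[-1,1]$ consider, for $i=1,\dots,m$,

$$f_i(t,u)=m^{-1}\min\big\{t+|u|,\ (6m+1)|u-it/m|-t\big\}.$$

The sizes and Lipschitz constants are bounded independently of $m$. Outside the wedge $|u-it/m|<t/(2m)$ we have $f_i=(t+|u|)/m$, and these wedges are disjoint. At a non-zero point $x$ outside the wedge, $-x$ is a descent direction. At the origin, $(1,i/m)$ is one. Thus all stationary points lie in the wedge. As before, $N$ evaluations succeed with probability at most $(N+1)/m$ for some $i$. ♠

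Some knowledge of the Lipschitz constant is also needed. On $[-1,1]$, and for large $\kappa$, all stationary points of $\max\{x^2,\,1+\kappa x-\kappa^2x^2\}$ lie in the set $0<|x|\le2/\kappa$. Outside this set the function does not depend on $\kappa$. A method with a fixed budget and no information about $\kappa$ therefore misses the set with probability tending to 1 as $\kappa\to\infty$.

## 3 Pieces and hypotheses

Fix a size $s$ and let $M=2^s$. Choosing one argument at each $\max$ instruction turns a program into a smooth formula. Number these formulas $p_1(\theta;x),\dots,p_M(\theta;x)$, allowing repeats. For admissible $\theta$ each is analytic on a neighbourhood of $\{\theta\}\times X$.

The instructions of the nonsmooth stage are non-decreasing in $u$ and $v$. Hence no choice of arguments exceeds the true output, and choosing the larger argument every time attains it. If $f$ is computed with constants $\theta^*$, it follows that

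$$f(x)=\max_j\,p_j(\theta^*;x)\quad\text{on }X. \tag{2}$$

The functions $p_j(\theta^*;\cdot)$ are the *pieces* of $f$. We repeatedly use the fact that an analytic function on $X$ either vanishes identically or has a zero set of measure zero.

A *record* $\mathcal R$ consists of a program of size $s$, with its constants unspecified, and $k$ triples $(j_i,\xi_i,y_i)$, where $0\le k\le s$, $\xi_i\in X$ and $y_i\in R$. Let $V(\mathcal R)$ be the set of admissible $\theta$ such that

$$p_{j_i}(\theta;\xi_i)=y_i\quad\text{for } i=1,\dots,k, \tag{3}$$

and such that the $k$ gradients $\nabla_\theta p_{j_i}(\theta;\xi_i)$ are linearly independent.

An index $j$ is *settled* at $\theta\in V(\mathcal R)$ if $\nabla_\theta p_j(\theta;x)$ lies in the span of these $k$ gradients for every $x\in X$. Define the set of functions

$$S(\mathcal R,\theta)=\{p_j(\theta;\cdot): j\text{ is settled at }\theta\}.$$

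Although $\theta$ ranges over a continuum, only finitely many such sets occur.

**Lemma 3** *For each record $\mathcal R$, the number of distinct sets $S(\mathcal R,\theta)$ with $\theta\in V(\mathcal R)$ is at most $K=2^{C_0s^4}$, where $C_0$ is an absolute integer constant.*

The proof uses two published bounds.

- The *zero pattern* of a list of polynomials at a point is the set of indices of those which vanish there. A list of $M$ polynomials of degree at most $D$ in $m$ variables has at most $\binom{MD+m}{m}\le(MD+1)^m$ zero patterns [22].
- The zero set in $R^m$ of a polynomial of degree at most $D$ in $u_1,\dots,u_m,e^{u_1},\dots,e^{u_m}$ has at most $2^{O(m^2+m\log D)}$ connected components [9, 15].

Such a zero set is definable in an o-minimal structure. Hence any two points of one component are joined within it by a continuous path which is $C^1$ except at finitely many points [6, 7].

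**Proof:** Let $\theta^1,\dots,\theta^N\in V(\mathcal R)$ give distinct sets. Let $G(\theta)$ be the Gram determinant of the $k$ gradients, with $G=1$ if $k=0$. Let $G_j(\theta;x)$ be the Gram determinant of these gradients together with $\nabla_\theta p_j(\theta;x)$. Then $j$ is settled at $\theta^a$ exactly when $G_j(\theta^a;\cdot)$ vanishes on $X$. By avoiding finitely many sets of measure zero, choose $\xi_0\in X$ so that

1. $G_j(\theta^a;\xi_0)=0$ if and only if $j$ is settled at $\theta^a$, and
2. any two distinct functions among all the $p_j(\theta^a;\cdot)$ have distinct values at $\xi_0$.

We now make the intermediate results of the program into variables. Let the vector $u$ list $\theta$, the value of each smooth stage quantity at each of $\xi_0,\dots,\xi_k$, and the reciprocal of the argument of each logarithm at these points. It has $O(s^2)$ entries. Quantities which do not involve $\theta$ are fixed numbers at each $\xi_i$. Each remaining instruction, and each added reciprocal, gives an equation which is either polynomial of degree at most two or of the form $v=e^{v'}$. In any real solution of these *program equations*, all reciprocals and logarithms are defined. Thus $u$ is the vector computed from its entries $\theta$, and it depends analytically on $\theta$ nearby.

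Each $p_j(\theta;\xi_i)$ is a polynomial in $u$ of degree at most $s+1$. The derivative of a smooth instruction involving $\theta$, with respect to one of its arguments, is a polynomial in $u$ of degree at most two. By the chain rule, the entries of $\nabla_\theta p_j(\theta;\xi_i)$ are polynomials in $u$ of degree $O(s)$. Hence $G$ and the $G_j(\cdot\,;\xi_0)$ are given by polynomials in $u$ of degree $O(s^2)$. The first bound shows that the $M$ polynomials $G_j$ have at most $2^{O(s^3)}$ zero patterns.

Fix a pattern $J$. Let $Y_J$ be the set of pairs $(u,v)$ satisfying the program equations, equations (3), the equation $vG=1$, and $G_j=0$ for all $j\in J$. Summing squares combines these into one equation of degree $O(s^2)$ in $O(s^2)$ variables and their exponentials. The second bound shows that $Y_J$ has at most $2^{O(s^4)}$ components.

Consider a piecewise $C^1$ path in $Y_J$. Differentiating (3) shows that the velocity $\dot\theta$ is orthogonal to the $k$ gradients. For $j\in J$, the conditions $G\ne0$ and $G_j=0$ place $\nabla_\theta p_j(\theta;\xi_0)$ in their span. Hence $p_j(\theta;\xi_0)$ is constant along the path.

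Suppose that $\theta^a$ and $\theta^b$ give the same pattern $J$ and the same component of $Y_J$. By property 1, $J$ is the set of settled indices at both points. By property 2, $p_j(\theta^a;\cdot)=p_j(\theta^b;\cdot)$ for all $j\in J$. Thus $a=b$, and so $N\le2^{O(s^3)}2^{O(s^4)}$. ♠

A *hypothesis* is a pair $(\mathcal R,S)$ with $S=S(\mathcal R,\theta)$ for some $\theta\in V(\mathcal R)$. We say that it *holds* the functions in $S$. It is *true* if $\mathcal R$ has the program which computes $f$, if $\theta^*\in V(\mathcal R)$, and if $S=S(\mathcal R,\theta^*)$. A true hypothesis holds only pieces of $f$.

The *children* of $(\mathcal R,S)$ at $(x,y)$ are all hypotheses whose record is $\mathcal R$ extended by one triple $(j,x,y)$, for any $j$. There are at most $MK$ children, and none if $k=s$. A hypothesis with $k$ triples is given the *weight*

$$(2MK)^{s-k}. \tag{4}$$

Every weight is at least 1, and the children together weigh at most half as much as their parent.

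**Lemma 4** *Fix a finite list of hypotheses, and draw $x$ uniformly from a subset of $X$ of positive measure. Let $\pi$ be a piece of $f$ with $\pi(x)=f(x)$. The following hold with probability 1.*

*(a) If a listed hypothesis holds $q$, and $q(x)=f(x)$, then $q=\pi$.*

*(b) If a listed hypothesis is true and does not hold $\pi$, then one of its children at $(x,f(x))$ is true.*

**Proof:** The pieces and the functions held form a finite set of analytic functions, fixed before $x$ is drawn. Almost surely its members have distinct values at $x$, which gives (a).

For (b), almost surely $G_j(\theta^*;x)\ne0$ for every index $j$ which is not settled at $\theta^*$. Take $j$ with $p_j(\theta^*;\cdot)=\pi$. This index is not settled, so $\nabla_\theta p_j(\theta^*;x)$ is independent of the $k$ gradients, and in particular $k<s$. Hence $\theta^*\in V(\mathcal R')$, where $\mathcal R'$ is the record extended by $(j,x,f(x))$. The child $(\mathcal R',S(\mathcal R',\theta^*))$ is true. ♠

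## 4 The algorithm

The method keeps a finite list of hypotheses, with total weight $W$. It forms a model of $f$ by a weighted vote. Let $\mathcal C_0$ be the set of functions $q$ such that the hypotheses holding $q$ weigh more than $W/2$. Put

$$g(x)=\max_{q\in\mathcal C_0}q(x),$$

with $g=-\infty$ if $\mathcal C_0$ is empty. For $q\in\mathcal C_0$, let $U_q$ be the open set of interior points of $X$ at which $q$ exceeds every other member of $\mathcal C_0$. Let $\mathcal C$ consist of those $q$ for which $U_q$ is non-empty. The sets $U_q$ have dense union in $X$, so $g$ is also the maximum over $\mathcal C$.

Each iteration minimizes $g$ and checks a few members of $\mathcal C$ against $f$. All random points are drawn uniformly. Other choices are made by fixed measurable rules. Such rules exist by definable choice, because any bounded number of iterations is definable in the o-minimal structure $R_{\rm an,exp}$ [6, 7].

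---

**Algorithm 1**

**I.** Evaluate $f$ at the initial point $x^{(0)}$. Set $s=n$.

**II.** List all hypotheses, for all programs of size $s$, whose records have no triples.

**III.** Delete each hypothesis which holds a function exceeding $f$ at some point already evaluated. If the list is empty, double $s$ and go to step II. Otherwise form $W$, $g$ and $\mathcal C$. If $\mathcal C$ is empty, draw $x$ from $X$, evaluate $f(x)$, and go to step VI.

**IV.** Choose a minimizer $z$ of $g$ over $X$ and a set $B\subset\mathcal C$ as in Lemma 6. Evaluate $f(z)$. If $f(z)<g(z)$, go to step III. If $f(z)>g(z)$, draw $x$ from a neighbourhood of $z$ in $X$ on which $g(x)<f(z)-L\|x-z\|$, evaluate $f(x)$, and go to step VI.

**V.** For each $q\in B$ in turn, draw $x$ from $U_q$ and evaluate $f(x)$. If $f(x)<g(x)$, go to step III. If $f(x)>g(x)$, go to step VI. If equality holds for every $q\in B$, halt and return $z$.

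**VI.** Replace each hypothesis which holds no $q$ satisfying $q(x)=f(x)$ by its children at $(x,f(x))$. Go to step III.

---

### 4.1 Choosing the trial point

The set $\mathcal C$ may be exponentially large, so it cannot all be checked. Stationarity of $z$ is certified by $n+1$ functions, by Carathéodory's theorem. Local minimality has no such certificate in general. The next lemma shows that it has one after almost every tilt.

For a non-empty finite set $B$ of functions, write $g_B=\max_{q\in B}q$. Call $B\subset\mathcal C$ *active* at $z$ if $q(z)=g(z)$ for all $q\in B$.

**Lemma 5** *Let $\mathcal C$ be a non-empty finite set of functions which are $C^2$ near $X$, and let $g=g_{\mathcal C}$. For almost every $c\in R^n$ there are a minimizer $z$ of $g(x)+c^Tx$ over $X$, and a set $B$ active at $z$ with $|B|\le n+1$, such that $z$ is a strict local minimizer of $g_B(x)+c^Tx$ over $X$.*

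**Proof:** Choose $\rho>0$ so that $q(x)+\frac\rho2\|x\|^2$ is convex on $X$ for each $q\in\mathcal C$. The function

$$\phi(c)=\min_{x\in X}\{g(x)+c^Tx\}$$

is finite and concave, and every minimizer for the tilt $c$ is a supergradient of $\phi$ at $c$.

Let $z$ be such a minimizer. By first order optimality, some convex combination $v$ of the gradients of the active functions satisfies $(v+c)^T(y-z)\ge0$ for all $y\in X$. By Carathéodory's theorem, $v$ needs only an active set $B$ with $|B|\le n+1$. Taking the same combination of the inequalities $q(y)\ge q(z)+\nabla q(z)^T(y-z)-\frac\rho2\|y-z\|^2$ gives

$$g_B(y)+c^Ty\ \ge\ \phi(c)-\tfrac\rho2\|y-z\|^2\quad\text{for all }y\in X. \tag{5}$$

For each $B$ with $|B|\le n+1$, let $E_B$ be the set of tilts $c$ having a minimizer $z$ at which $B$ is active and (5) holds. These sets are closed, finite in number, and cover $R^n$.

Almost every $c$ has two properties. First, it belongs to some $E_B$ and is a Lebesgue density point of it. Second, by Alexandrov's theorem [21, Chapter 13], there are a vector $z$ and a symmetric positive semi-definite matrix $A$ such that

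$$\phi(c+\delta)=\phi(c)+z^T\delta-\tfrac12\delta^TA\delta+o(\|\delta\|^2),$$

and every supergradient at $c+\delta$ equals $z-A\delta+o(\|\delta\|)$. Fix such a $c$. Then $z$ is the only minimizer for the tilt $c$, so $B$ is active at $z$ and $g_B(z)+c^Tz=\phi(c)$.

Let $y=z+w\in X$ with $w\to0$. Put $H=A+\rho^{-1}I$ and $\delta_0=-H^{-1}w$. As $c$ is a density point, there is $\delta=\delta_0+o(\|w\|)$ with $c+\delta\in E_B$. Apply (5) at the tilt $c+\delta$, whose minimizers equal $z-A\delta_0+o(\|w\|)$. This yields

$$g_B(y)+c^Ty-\phi(c)\ \ge\ -\delta_0^Tw-\tfrac12\delta_0^TA\delta_0-\tfrac\rho2\|w+A\delta_0\|^2+o(\|w\|^2).$$

Now $w=-H\delta_0$ and $w+A\delta_0=-\delta_0/\rho$. The right hand side therefore equals

$$\tfrac12\delta_0^TH\delta_0+o(\|w\|^2)=\tfrac12w^TH^{-1}w+o(\|w\|^2),$$

which is positive for all small $w\ne0$. ♠

The model $g$ depends on earlier evaluations, so the zero tilt need not be generic for it. We deal with this by taking limits. Let $\Gamma_B$ be the set of pairs $(c,z)\in R^n\times X$ such that all members of $B$ are equal at $z$, and $z$ is a strict local minimizer of $g_B(x)+c^Tx$ over $X$. Let $\overline\Gamma_B$ denote its closure.

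**Lemma 6** *In step IV there are a minimizer $z$ of $g$ over $X$, and a set $B\subset\mathcal C$ active at $z$, such that $|B|\le n+1$ and $(0,z)\in\overline\Gamma_B$. Any such $z$ is stationary for $g_B$.*

**Proof:** Apply Lemma 5 along a sequence $c_i\to0$, giving points $z_i$. Pass to a subsequence on which $B$ is constant and $z_i\to z$. By continuity, $z$ minimizes $g$ and $B$ is active at $z$.

For the last statement, take any $(c_i,z_i)\in\Gamma_B$ converging to $(0,z)$. All members of $B$ are equal at $z_i$, so local minimality gives

$$\max_{q\in B}\,(\nabla q(z_i)+c_i)^T(y-z_i)\ge0\quad\text{for all }y\in X.$$

In the limit this reads $g_B'(z;y-z)\ge0$. ♠

### 4.2 Progress in one iteration

An iteration starts when $W$ is formed in step III. It ends when the method halts, or after the next deletions in step III.

**Lemma 7** *An iteration uses at most $n+2$ evaluations. With probability 1, it either halts or leaves a list of total weight at most $3W/4$. If the list contained a true hypothesis, then with probability 1 it still does.*

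**Proof:** There is at most one evaluation at $z$, and there are at most $n+1$ others. An iteration which does not halt ends in one of two ways.

In the first, a point with $f<g$ is found. Some $q\in\mathcal C_0$ exceeds $f$ there. All hypotheses holding $q$ are deleted, and they weigh more than $W/2$.

In the second, step VI is reached with a random point $x$ satisfying $f(x)>g(x)$. When $x$ comes from step IV, this inequality follows from the Lipschitz bound. The piece $\pi$ with $\pi(x)=f(x)$ is then not in $\mathcal C_0$, so the hypotheses holding it have weight $W_1\le W/2$. By Lemma 4(a), all other hypotheses are replaced by their children. By (4), the new weight is at most $W_1+(W-W_1)/2\le3W/4$.

A true hypothesis holds only pieces, so by (2) it is never deleted. If it is replaced, it has a true child by Lemma 4(b). ♠

## 5 Convergence

**Theorem 8** *There is an absolute constant $C$ with the following property. Let $f$ be computed on the box $X\subset R^n$ by a max-type program of size $s$, with any admissible real constants. Suppose that Algorithm 1 is given exact function values and an upper bound on the Lipschitz constant of the function to which it is applied.*

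*(a) With probability 1, Algorithm 1 applied to $f$ halts after at most $Cns^5$ evaluations. It returns a stationary point $z$ of $f$, and $f(z)$ is the least value evaluated. In particular $f(z)\le f(x^{(0)})$.*

*(b) For every $c$ outside a set of measure zero in $R^n$, the following holds. With probability 1, Algorithm 1 applied to $f(x)+c^Tx$ halts after at most $Cns^5$ evaluations, and returns a strict local minimizer of $f(x)+c^Tx$ over $X$.*

*The algorithm is not told the program, its constants, $s$ or $c$.*

**Proof:** We first bound the number of evaluations. Let $r$ be the size currently in use by the algorithm. There are $2^{O(r\log(r+1))}$ programs of size $r$. By Lemma 3 and (4), the list made in step II has total weight at most

$$2^{O(r\log(r+1))}K(2MK)^r=2^{O(r^5)},$$

where $M$ and $K$ are taken for size $r$. A non-empty list has weight at least 1. By Lemma 7, the method halts or empties the list within $O(r^5)$ iterations.

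If $r\ge s$, pad the program for $f$ with unused constants. The list made in step II then contains a true hypothesis, and by Lemma 7 it never becomes empty. Thus the method halts with $r<2s$. Summing over the doublings of $r$ gives $O(s^5)$ iterations, and so $O(ns^5)$ evaluations.

Now consider the final iteration, whatever the value of $r$. Each $q\in B$ agreed with $f$ at a random point. By Lemma 4(a), each is a piece of $f$. Since $B$ is active at $z$ and $f(z)=g(z)$, we have

$$g_B\le f\ \text{ on }X,\qquad g_B(z)=f(z). \tag{6}$$

By Lemma 6, $f'(z;y-z)\ge g_B'(z;y-z)\ge0$ for all $y\in X$, so $z$ is stationary.

The deletions in step III ensure that $g\le f$ at all points evaluated in earlier iterations. Equality holds at the points evaluated in the final one. Hence $f(z)=g(z)\le g(x)\le f(x)$ at every evaluated point $x$. This proves (a).

For (b), let $B$ be any non-empty set of pieces of the untilted function $f$. These are analytic near the compact box $X$, so $\Gamma_B$ is definable in the o-minimal structure $R_{\rm an}$ [7]. A function on $X$ has at most countably many strict local minimizers, and a countable definable set is finite. Thus each fibre of $\Gamma_B$ over a tilt $c$ is finite, and $\dim\Gamma_B\le n$.

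The frontier of a non-empty definable set has smaller dimension than the set itself [6, Chapter 4]. Hence the projection of $\overline\Gamma_B\setminus\Gamma_B$ onto the $c$ coordinates has measure zero. Let $\mathcal N$ be the union of these projections over the finitely many choices of $B$. It is fixed before the algorithm runs.

Take $c\notin\mathcal N$. The function $f(x)+c^Tx$ has a program of size $3s$, whose pieces are the pieces of $f$ plus $c^Tx$. The bound on evaluations follows from (a), after enlarging $C$. At termination the checked set has the form $B'=\{q+c^Tx:q\in B\}$, where $B$ is a set of pieces of $f$.

The condition $(0,z)\in\overline\Gamma_{B'}$ in Lemma 6 says that $(c,z)\in\overline\Gamma_B$. Since $c\notin\mathcal N$, it follows that $(c,z)\in\Gamma_B$. Thus $z$ is a strict local minimizer of $g_{B'}$. By (6) for the tilted function, $g_{B'}$ lies below $f(x)+c^Tx$ and equals it at $z$. So $z$ is a strict local minimizer of $f(x)+c^Tx$, as required. ♠

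The user may supply the tilt in (b), by drawing $c$ from an arbitrarily small ball. If $f$ is convex, then (a) already gives an exact global minimizer. A global minimizer is also obtained when there are few pieces.

**Corollary 9** *Under the assumptions of Theorem 8, suppose that the program for $f$ has $m$ distinct pieces. A variant of Algorithm 1 returns an exact global minimizer with probability 1, after $O(s^5)+m$ evaluations. For an $\ell_\infty$ fit whose residuals come from a smooth stage, the total is $O(s^5)$.*

**Proof:** In step IV take any minimizer $z$ of $g$, and let $B=\mathcal C$. In step V skip each function which has already passed its check. Only pieces pass, so there are at most $m$ successful checks in the whole run. Each iteration uses at most two further evaluations, and the bound on the number of iterations is unchanged. At termination $g\le f$ on $X$ and $f(z)=g(z)=\min_Xg$. An $\ell_\infty$ fit has at most two pieces for each residual, so $m\le2s$. ♠

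## 6 Discussion and conclusion

Theorem 8 and Section 2 give the following worst case numbers of evaluations, for exact values and a known Lipschitz bound.

| Programs | Point sought | Evaluations |
|---|---|---|
| max-type | stationary point | $O(ns^5)$ |
| max-type, almost every tilt | strict local minimizer | $O(ns^5)$ |
| max-type, no tilt | local minimizer | $\Omega(2^n)$, with $s=O(n)$ |
| max-type, small tilt | global minimizer | $\Omega(2^n)$, with $s=O(n)$ |
| one $\min$ allowed | stationary point | unbounded, with $n=2$ |

For max-type programs, then, the link between local and global optimization found in [20] arises only from degenerate problems. An arbitrarily small random tilt makes local minimization cheap, while global minimization stays exponentially hard. The independence from the wedge angle, observed in [20] for two linear pieces, holds for exponentially many curved pieces whose formulas are unknown. The method achieves this without identifying $f$, which Proposition 1 shows to be impossible at this cost.

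Randomness is used in two ways. Random evaluation points allow a single function value to confirm a whole piece, or to add an independent equation for the constants. The random tilt allows $n+1$ pieces to certify a local minimizer.

These results concern the information in function values, and no numerical results are reported. The lists of hypotheses are exponentially long, and forming them involves exact decisions about equations with exponentials. We do not claim that Algorithm 1 can be implemented efficiently, or that it tolerates rounding errors. An implementation with polynomial overhead would, in particular, minimize a maximum of affine functions over a box with a number of arithmetic operations independent of the data. The exponent 5 comes from the general form of Khovanskii's bound and is unlikely to be sharp. Finding the correct exponent, and finding subclasses on which the vote can be computed quickly, remain open.
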